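# Regret under Endogenous Adherence: A Short Proof for UCB-BOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Pulick, Carpenter, Buman, and Mintz (2026) study treatment recommendation for a patient whose engagement follows unknown linear dynamics and whose adherence depends on that engagement. Their main theorem is an explicit $\tilde{\mathcal O}(\sqrt T)$ regret bound for the algorithm UCB-BOLD. Its proof uses eighteen lemmas and two imported self-normalized concentration theorems. **Methodology/results:** We give a short proof for the same algorithm, under the same assumptions, with no constant enlarged. One likelihood mixture validates both confidence sets. One model-error inequality gives both optimism and a one-step recursion for regret, and that recursion contains a single martingale. The only probability inequalities we quote are those of Ville and Azuma–Hoeffding. **Managerial implications:** The guarantee can be checked in a few pages, and the proof shows exactly where the size of the exploration bonus matters.

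## 1. Introduction

A digital therapeutic recommends treatments day after day, and the patient decides whether to follow them. Both the recommendation and the decision affect how engaged the patient will be later. A provider must learn these effects while treating the patient.

Pulick et al. (2026) model this problem and propose the optimistic algorithm UCB-BOLD. Their main regret result (Theorem 3 there) gives regret $\tilde{\mathcal O}(M^{3/2}\sqrt T/(1-\gamma)^3)$ over $T$ days, with $M$ treatments and discount factor $\gamma$. This paper proves the explicit form of that theorem by a simpler argument.

### 1.1. Problem Context: Two Estimation Problems in One System

The algorithm fits a linear model for engagement and a logistic model for adherence. The original analysis applies a different concentration theorem to each. It then splits regret into six sums and divides one of them into three more. Most of this separation is avoidable. Both estimators come from maximizing a concave objective with a quadratic penalty, and the two estimation errors can be bounded together in the Bellman equation.

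### 1.2. Contribution

We simplify the proof in three ways.

1. **One source for both confidence sets.** We read each penalty as a Gaussian prior and apply Ville's inequality. For adherence, it suffices to integrate along the segment from the estimate to the true parameter. This removes the self-normalized Bernstein theorem, the conversion from score error to parameter error, and the case analysis for the projected estimator.
2. **One recursion in place of six sums.** We regard the bonus as a function of a Lipschitz constant $L$. It bounds the model error for every $L$-Lipschitz value function. One choice of $L$ gives optimism, and another gives the regret recursion. Grouping the exploration cost with the next value gap leaves one martingale instead of two.
3. **Summation over whole epochs.** The inequality $\det(I+W)\ge1+\operatorname{tr}W$ for $W\succeq0$ controls the norms that the algorithm actually uses. This replaces the comparison of old and current norms, the stepwise elliptical potential lemma, and the separate treatment of steps with large norm.

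The resulting proof rests on one proposition and three lemmas, all proved in Appendix A.

## 2. Literature review

Three lines of work bear on the argument.

### 2.1. Optimism in discounted problems

The closest work is Pulick et al. (2026), which contains the only earlier proof of the theorem that we know of. The model, algorithm, and constants are theirs. So are the strategy of combining optimism with Lipschitz value functions, the elementary estimates that produce the Lipschitz constants, and the counting arguments in Lemma 3(a) and (b). We invoke none of their results.

Regret criteria of this type appear in Liu and Su (2020) and Zhou et al. (2021), and the latter also telescope value gaps within epochs. Lipschitz continuity of value functions is a classical topic (Hinderer 2005).

### 2.2. Confidence sequences

The radii in UCB-BOLD derive from Abbasi-Yadkori et al. (2011) and Faury et al. (2020). We verify them by mixing likelihood ratios, a method that goes back at least to Robbins (1970). Our linear-regression calculation follows Kirschner et al. (2025). Lee et al. (2024) and Clerico et al. (2025) develop related confidence sets for generalized linear models. The comparison of logistic curvatures is the self-concordance idea of Bach (2010). What we add is a short scalar argument that reaches the particular radius built into UCB-BOLD.

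### 2.3. Potential arguments for batched data

The determinant–trace inequality is used for batches of vectors by Oetomo et al. (2019), who correct an argument of Qin et al. (2014). Huang et al. (2022) use a related bound. We apply the inequality to the epochs of UCB-BOLD.

## 3. Engagement state dynamics and adherence model

### 3.1. Model definition

The action set is $\mathcal U=\{0,e_1,\dots,e_M\}\subset\mathbb R^M$. On day $t$ the provider sees the state $x_t\in\mathbb R$ and chooses $u_t\in\mathcal U$. If $u_t=e_i$, the adherence vector $d_t$ equals $e_i$ with probability $\sigma(x_t+\mu_i^*)$ and is zero otherwise, where $\sigma(y)=1/(1+e^{-y})$. If $u_t=0$, then $d_t=0$. With $z_t=(x_t,u_t,d_t)\in\mathbb R^n$ and $n=2M+1$, the next state is

$$x_{t+1}=\theta^{*\top}z_t+w_t .$$

The unknown parameters lie in known sets:

$$\theta^*\in\Theta=[0,\bar a]\times[-\bar b,\bar b]^M\times[-\bar c,\bar c]^M,\qquad \mu^*\in[-\bar\mu,\bar\mu]^M,\qquad 0<\bar a<1 .$$

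The initial state has the law of the noise. Let $\mathcal F_t$ be the history through $x_t$ and $u_t$.

**Assumption 1 (Observation).** The provider observes every $x_t$, $u_t$, and $d_t$.

**Assumption 2 (Noise).** The $w_t$ are identically distributed, $w_t$ is independent of $(\mathcal F_t,d_t)$, and $|w_t|\le\bar w$. For some $\sigma_s>0$, $\mathbf E e^{yw_t}\le e^{\sigma_s^2y^2/2}$ for all real $y$.

The original assumptions also include symmetry and log-concavity, which the regret bound does not need.

Put $C_x=(\bar b+\bar c+\bar w)/(1-\bar a)$ and $\mathcal X=[-C_x,C_x]$. Since $\bar aC_x+\bar b+\bar c+\bar w=C_x$, the dynamics preserve $\mathcal X$ for every $\theta\in\Theta$. Thus all feature vectors satisfy $\|z\|_2\le Z:=\sqrt{C_x^2+2}$.

## 4. Policy optimization

### 4.1. Problem formulation

**Assumption 3 (Rewards).** The reward is the known function $r(x,u,d)=-\beta\sigma(\beta_0-x)+\sum_i\rho_id^i$, where $\beta\ge0$, $\beta_0\in\mathbb R$, and $0\le\rho_i\le\bar\rho$. The discount factor is $\gamma\in(0,1)$.

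For a bounded Borel function $J$ on $\mathcal X$, define

$$QJ(x,u)=\mathbf E\big[r(x,u,d)+\gamma J(\theta^{*\top}z+w)\big],\qquad z=(x,u,d).$$

The optimal value and the value of a stationary policy $\pi$ solve

$$J^*(x)=\max_uQJ^*(x,u),\qquad J^\pi(x)=QJ^\pi(x,\pi(x)).$$

We use the basic facts of discounted dynamic programming with bounded rewards (Bertsekas 2012). Bellman operators are monotone $\gamma$-contractions in the supremum norm, their iterates converge to their unique fixed points, and $J^\pi\le J^*$.

If $\pi_t$ is the stationary policy in use on day $t$, the regret is

$$R_T=\sum_{t=1}^T\big(J^*(x_t)-J^{\pi_t}(x_t)\big).$$

### 4.2. Optimism-based algorithm

Fix $\lambda_1,\lambda_2,C_d,C_N>0$ and let

$$V_t=\lambda_1I+\sum_{j<t}z_jz_j^\top,\qquad \|z\|_t=\sqrt{z^\top V_t^{-1}z},\qquad N_{i,t}=\sum_{j<t}u_j^i .$$

UCB-BOLD runs in epochs, the first starting on day 1. On the first day $\tau$ of an epoch it solves the surrogate system of Section 4.3.2. It follows the resulting policy for as long as

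$$\det V_t\le(1+C_d)\det V_\tau\quad\text{and}\quad N_{i,t}\le(1+C_N)N_{i,\tau}\ \text{ for all }i. \tag{1}$$

The first day on which (1) fails begins the next epoch. We write $\tau(t)$ for the start of the epoch containing $t$, so (1) always holds with $\tau=\tau(t)$.

### 4.3. UCB-BOLD components

#### 4.3.1. Estimators and confidence sets

Fix $\delta_{all}\in(0,1)$. As in the original theorem, the algorithm computes its radii at level $\eta=\delta_{all}/6$.

Let $\hat\theta_t^{RLS}$ minimize $\sum_{j<t}(x_{j+1}-\theta^\top z_j)^2+\lambda_1\|\theta\|_2^2$. Let $\hat\theta_t$ be its projection onto $\Theta$ in the norm $\|v\|_{V_t}=\sqrt{v^\top V_tv}$. Its radius is

$$\alpha_t^\theta=\sigma_s\sqrt{n\log\frac{1+tZ^2/\lambda_1}{\eta}}+\sqrt{\lambda_1(\bar a^2+M\bar b^2+M\bar c^2)} .$$

The log-likelihood for treatment $i$ is

$$\ell_{i,t}(m)=\sum_{j<t}u_j^i\big[d_j^i\log\sigma(x_j+m)+(1-d_j^i)\log(1-\sigma(x_j+m))\big].$$

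Let $\hat\mu_{i,t}$ maximize $\ell_{i,t}(m)-\lambda_2m^2/2$ on $[-\bar\mu,\bar\mu]$. By concavity, this is the projection of the unconstrained maximizer onto the interval. Its radius is

$$\alpha_{i,t}^\mu=\frac{e^{3\bar\mu}\varphi(H_{i,t})}{\sqrt{H_{i,t}}}+\frac{e^{2\bar\mu}\lambda_2\bar\mu}{H_{i,t}},$$

where

$$H_{i,t}=\lambda_2+\sum_{j<t}u_j^i\sigma'(x_j+\hat\mu_{i,t}),\qquad \varphi(H)=\frac{\sqrt{\lambda_2}}2+\frac2{\sqrt{\lambda_2}}\Big(\bar\mu+\log\frac{2M\sqrt H}{\eta\sqrt{\lambda_2}}\Big).$$

**Proposition 1 (Confidence sets).** *With probability at least $1-2\eta$, the following event $\mathcal E$ occurs: for all $t\ge1$ and all $i$,*

$$\|\hat\theta_t-\theta^*\|_{V_t}\le\alpha_t^\theta,\qquad|\hat\mu_{i,t}-\mu_i^*|\le\alpha_{i,t}^\mu .$$

The proof is in Appendix A.1. An estimate far from the truth would make the prior-averaged likelihood ratio large, and Ville's inequality shows that this is unlikely.

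#### 4.3.2. Optimistic surrogate system

Let $\hat{\mathbf E}_t$ denote expectation at $(x,u)$ when adherence has parameter $\hat\mu_t$. Define $\hat Q_t$ like $Q$, with $(\hat\theta_t,\hat\mu_t)$ replacing $(\theta^*,\mu^*)$. Put $\kappa_{i,t}(x)=\min\{1/4,\ e^{2\bar\mu}\sigma'(x+\hat\mu_{i,t})\}$. For $L\ge0$, set

$$B_t^L(x,u)=(\bar\rho+\gamma L\bar c)\sum_iu^i\kappa_{i,t}(x)\alpha_{i,t}^\mu+\gamma L\alpha_t^\theta\,\hat{\mathbf E}_t\|z\|_t .$$

The bonus of UCB-BOLD is $B_t^{L_1}$, where

$$C_J=\frac{\beta+\bar\rho}{1-\gamma},\qquad L_1=\frac{(\beta+\bar\rho)/4+\gamma C_J/2}{1-\gamma\bar a}.$$

The surrogate value $\tilde J_t$ solves

$$\tilde J_t(x)=\max_u\big\{\hat Q_t\tilde J_t(x,u)+B_t^{L_1}(x,u)\big\}. \tag{2}$$

The policy of the epoch starting at $\tau$ selects a maximizer in (2) with $t=\tau$, breaking ties in a fixed order.

The following constants are those of the original theorem:

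$$\begin{aligned}
\bar\alpha&=e^{3\bar\mu}\big(\varphi(1)+2/e\big)/\sqrt{\lambda_2}+e^{2\bar\mu}\bar\mu,\\
\tilde C_T&=\frac1{1-\gamma}\Big[\beta+\bar\rho+\frac{(\bar\rho+\gamma L_1\bar c)\bar\alpha}4+\frac{\gamma L_1\alpha_T^\theta Z}{\sqrt{\lambda_1}}\Big],\\
L_2&=\frac1{1-\gamma\bar a}\Big[\frac{\beta+\bar\rho}4+\frac{e^{2\bar\mu}(\bar\rho+\gamma L_1\bar c)\bar\alpha}4+\frac{5\gamma L_1\alpha_T^\theta}{4\sqrt{\lambda_1}}+\frac{\gamma\tilde C_T}2\Big].
\end{aligned}$$

**Lemma 1 (Regularity).** *We have $|J^*|,|J^\pi|\le C_J$, and $J^*$ is $L_1$-Lipschitz. On every trajectory and for every $t\le T$, $|\tilde J_t|\le\tilde C_T$ and $\tilde J_t$ is $L_2$-Lipschitz.*

**Lemma 2 (Model error).** *On $\mathcal E$, every $L$-Lipschitz function $J$ on $\mathcal X$ satisfies $|\hat Q_tJ-QJ|\le B_t^L$ for all $t$.*

Appendix A.2 derives both lemmas from one inequality for Bernoulli expectations.

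### 4.4. Regret analysis

Let $\underline q=\sigma'(C_x+\bar\mu)$ and $\Gamma_T=n\log\big(1+TZ^2/(n\lambda_1)\big)$. Define

$$\begin{gathered}
\nu_T=e^{3\bar\mu}\varphi(\lambda_2+T/4)+e^{2\bar\mu}\sqrt{\lambda_2}\,\bar\mu,\qquad S_T=\nu_T\sqrt{1+C_N}\Big(\frac M{\sqrt{\lambda_2}}+2\sqrt{MT/\underline q}\Big),\\
C_1=\frac{S_T}{4\sqrt{\lambda_1}},\qquad C_2=\sqrt{\frac{2T\log(3/\delta_{all})}{\lambda_1}},\qquad C_3=\sqrt{T(1+C_d)\Gamma_T\Big(2+\frac{Z^2}{\lambda_1\log2}\Big)},\\
K_d=\frac{\Gamma_T}{\log(1+C_d)},\qquad K_N=M\Big(1+\frac{\log T}{\log(1+C_N)}\Big).
\end{gathered}$$

**Theorem 1 (Regret bound of Pulick et al. 2026).** *Under Assumptions 1–3, for each $T\ge1$, with probability at least $1-\delta_{all}$,*

$$\begin{aligned}
(1-\gamma)R_T\le{}&\tfrac14\big(2\bar\rho+\gamma\bar c(L_1+L_2)\big)S_T+\gamma(L_1+L_2)\alpha_T^\theta(C_1+C_2+C_3)\\
&+\gamma(C_J+\tilde C_T)\Big(1+K_d+K_N+2\sqrt{2T\log(3/\delta_{all})}\Big).
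\end{aligned}\tag{3}$$

The original statement has $2(K_d+K_N)$ in place of $K_d+K_N$. In the last line it also has $\tilde C_{T+1}$, written there as $C_{\tilde J,T+1,\delta_{all}/3}$, in place of $\tilde C_T$. All other terms agree, and $\tilde C_T\le\tilde C_{T+1}$, so (3) implies the original bound.

**Corollary 1.** *For $T\ge2$ and $\delta_{all}=1/T$, we have $\mathbf E[R_T]=\tilde{\mathcal O}\big(M^{3/2}\sqrt T/(1-\gamma)^3\big)$.*

The proofs are in Appendix A.3. Lemma 2 applied to $J^*$ gives optimism. Applied to $\tilde J_\tau$, it bounds today's gap $\tilde J_\tau-J^{\pi_\tau}$ by two bonuses plus $\gamma$ times tomorrow's expected gap. Summing this inequality gives (3).

## 5. Managerial implications and limitations

1. *The role of the bonus is explicit.* Optimism requires only that the bonus dominate the one-step model error for $J^*$. A provider who rescales the bonus can check this condition directly.
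2. *The adherence radius has some slack.* Our proof of Proposition 1 does not use the second summand of $\alpha_{i,t}^\mu$, so coverage holds without it.

### 5.1. Limitations and extensions

We do not improve the regret rate. Like the original proof, ours concerns exact solutions of (2) with a known noise law, and it does not account for grid error. The separate system identification theorem of Pulick et al. (2026) plays no part in the regret bound and is not treated here.

## 6. Conclusion

The regret guarantee for UCB-BOLD follows, with its explicit constants, from one likelihood mixture, one model-error inequality, and a sum over epochs. Neither a self-normalized Bernstein inequality nor a term-by-term decomposition of regret is needed.

## Appendix A. Supporting proofs

We quote two inequalities, each valid for $\varepsilon\in(0,1)$.

* **Ville (1939).** A nonnegative supermartingale that starts at 1 stays at most $1/\varepsilon$ at all times with probability at least $1-\varepsilon$.
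* **Azuma–Hoeffding (Azuma 1967).** Martingale differences with $|\xi_t|\le c$ satisfy $\sum_{t\le T}\xi_t\le c\sqrt{2T\log(1/\varepsilon)}$ with probability at least $1-\varepsilon$.

We also use $\|v\|_t\le\|v\|_2/\sqrt{\lambda_1}$ and $|\sigma''|\le\sigma'\le1/4$. The latter makes $\log\sigma'$ a 1-Lipschitz function, so

$$\sigma'(x+m)\le e^{2\bar\mu}\sigma'(x+m')\qquad\text{for }m,m'\in[-\bar\mu,\bar\mu]. \tag{4}$$

### A.1. Confidence sets (Section 4.3.1)

**Proof of Proposition 1.** Suppose that $e^{\ell_t(v)-\ell_t(v^*)}$ is a supermartingale starting at 1 for each $v\in\mathbb R^k$. By Tonelli's theorem, so is its average over $v\sim\mathcal N(0,\lambda^{-1}I)$. Write $\Lambda_t(v)=\ell_t(v)-\lambda\|v\|_2^2/2$. Ville's inequality for the average says that, with probability at least $1-\varepsilon$, for all $t$,

$$2\log\int_{\mathbb R^k} e^{\Lambda_t(v)-\Lambda_t(v^*)}\,dv\le\lambda\|v^*\|_2^2+k\log\frac{2\pi}\lambda+2\log\frac1\varepsilon . \tag{5}$$

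*Dynamics.* Take $\ell_t(\theta)=-\sum_{j<t}(x_{j+1}-\theta^\top z_j)^2/(2\sigma_s^2)$, $\lambda=\lambda_1/\sigma_s^2$, and $\varepsilon=\eta$. With $y_j=(\theta-\theta^*)^\top z_j$, day $j$ multiplies $e^{\ell_t(\theta)-\ell_t(\theta^*)}$ by $\exp\big((y_jw_j-y_j^2/2)/\sigma_s^2\big)$. This factor has conditional mean at most 1 by Assumption 2, so (5) applies.

Up to an additive constant, $\Lambda_t(\theta)=-\|\theta-\hat\theta_t^{RLS}\|_{V_t}^2/(2\sigma_s^2)$. Evaluating the Gaussian integral in (5) gives

$$\|\hat\theta_t^{RLS}-\theta^*\|_{V_t}^2\le\lambda_1\|\theta^*\|_2^2+\sigma_s^2\Big(\log\det(V_t/\lambda_1)+2\log\frac1\eta\Big)\le(\alpha_t^\theta)^2 .$$

The last step uses $V_t\preceq(\lambda_1+tZ^2)I$ and $n\ge2$. Projection onto the convex set $\Theta$ cannot increase the distance to $\theta^*\in\Theta$, so the bound holds for $\hat\theta_t$.

*Adherence.* Fix $i$. The likelihood ratio $e^{\ell_{i,t}(m)-\ell_{i,t}(\mu_i^*)}$ is a martingale, so (5) applies with $k=1$, $\lambda=\lambda_2$, and $\varepsilon=\eta/M$. On the resulting event, fix $t$ and put

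$$H=H_{i,t},\qquad h=e^{-2\bar\mu}H,\qquad\Delta=|\hat\mu_{i,t}-\mu_i^*|,\qquad g=\log\frac{2M\sqrt H}{\eta\sqrt{\lambda_2}}\ge\log12 .$$

We claim that

$$h\Delta^2\le\lambda_2\bar\mu^2+4g. \tag{6}$$

This is clear if $h\Delta^2<1$, so assume $h\Delta^2\ge1$. For $0\le v\le\Delta$, let $f(v)$ be the value of $\Lambda_t$ at distance $v$ from $\hat\mu_{i,t}$ in the direction of $\mu_i^*$. Then $f'(0)\le0$, because $\hat\mu_{i,t}$ maximizes $\Lambda_t$ on $[-\bar\mu,\bar\mu]$. Also $f''\le-h$ by (4). Hence $f'(v)\le-hv$, and

$$f(v)-f(\Delta)\ge h(\Delta^2-v^2)/2 .$$

Keeping only $0\le v\le h^{-1/2}$ in the integral shows that the left side of (5) is at least $h\Delta^2-1-\log h$. Since $h\le H$,

$$h\Delta^2\le\lambda_2\bar\mu^2+2g+1+\log(\pi/2).$$

This proves (6), because $1+\log(\pi/2)<2g$.

Now $\varphi(H)\ge\sqrt{\lambda_2}/2+2g/\sqrt{\lambda_2}$, so $\varphi(H)^2\ge\max\{\lambda_2/4,\,4g\}$. Therefore (6) gives

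$$h\Delta^2\le(4\bar\mu^2+1)\varphi(H)^2\le e^{4\bar\mu}\varphi(H)^2 .$$

Thus $\Delta\le e^{3\bar\mu}\varphi(H)/\sqrt H\le\alpha_{i,t}^\mu$. The $M+1$ applications of (5) have total failure probability at most $2\eta$. ∎

### A.2. Value functions (Section 4.3.2)

Let $\mathbf E_p$ be expectation under the Bernoulli($p$) law. For functions $F,F'$ on $\{0,1\}$, adding and subtracting $\mathbf E_pF'$ gives

$$|\mathbf E_pF-\mathbf E_{p'}F'|\le\mathbf E_p|F-F'|+|p-p'|\,|F'(1)-F'(0)|. \tag{7}$$

We apply (7) to the adherence outcome. For the null action, $p=p'=0$ and the last term is absent.

**Proof of Lemma 1.** Consider a system with any $\theta\in\Theta$ and any adherence parameter. Suppose its expected one-step reward is bounded in absolute value by $(1-\gamma)C$ and is $L_R$-Lipschitz in $x$ for each action. All its value functions are then bounded by $C$.

Let $J$ be its optimal value, and let $\omega(h)=\sup_{|x-x'|\le h}|J(x)-J(x')|$. Take the same action from two states at distance at most $h$. The adherence probabilities differ by at most $h/4$. For equal adherence and noise, the next states differ by at most $\bar ah$. The Bellman equation and (7) give

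$$\omega(h)\le L_Rh+\gamma\,\omega(\bar ah)+\gamma\,\frac h4\,2C .$$

Since $\omega$ is bounded, iterating this inequality yields

$$\omega(h)\le\frac{L_R+\gamma C/2}{1-\gamma\bar a}\,h. \tag{8}$$

For the true system, take $C=C_J$ and $L_R=(\beta+\bar\rho)/4$. Then (8) gives $L_1$.

For the surrogate system, we first check that $\alpha_{i,t}^\mu\le\bar\alpha$. On $H\ge\lambda_2$ we have $\varphi(H)\ge2/\sqrt{\lambda_2}$, so differentiation shows that $\varphi(H)/\sqrt H$ is nonincreasing. The radius is therefore largest at $H=\lambda_2$. There it is at most $\bar\alpha$, because

$$\varphi(\lambda_2)=\varphi(1)+\frac{2\log\sqrt{\lambda_2}}{\sqrt{\lambda_2}}\le\varphi(1)+\frac2e .$$

Next, $\kappa_{i,t}$ is at most $1/4$ and is $e^{2\bar\mu}/4$-Lipschitz. The function $\hat{\mathbf E}_t\|z\|_t$ is at most $Z/\sqrt{\lambda_1}$, and by (7) it is $(1+\frac14)/\sqrt{\lambda_1}$-Lipschitz in $x$. Since $\alpha_t^\theta\le\alpha_T^\theta$, we may take $C=\tilde C_T$ and

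$$L_R=\frac{\beta+\bar\rho}4+\frac{e^{2\bar\mu}(\bar\rho+\gamma L_1\bar c)\bar\alpha}4+\frac{5\gamma L_1\alpha_T^\theta}{4\sqrt{\lambda_1}} .$$

Then (8) gives $L_2$. ∎

**Proof of Lemma 2.** Fix $(x,u)$. Apply (7) with $p$ the estimated adherence probability, $p'$ the true one, and

$$F=r+\gamma\,\mathbf E_wJ(\hat\theta_t^\top z+w),\qquad F'=r+\gamma\,\mathbf E_wJ(\theta^{*\top}z+w).$$

On $\mathcal E$, Cauchy–Schwarz gives $|F-F'|\le\gamma L\alpha_t^\theta\|z\|_t$. If $u=e_i$, adherence changes the reward by at most $\bar\rho$ and the next state by at most $\bar c$, so $|F'(1)-F'(0)|\le\bar\rho+\gamma L\bar c$. The mean value theorem and (4) give $|p-p'|\le\kappa_{i,t}(x)\alpha_{i,t}^\mu$. The right side of (7) is thus at most $B_t^L(x,u)$. ∎

### A.3. Regret proof and supporting lemma (Section 4.4)

**Proof of Theorem 1.** For each epoch start $\tau\le T$, let $G_\tau=\tilde J_\tau-J^{\pi_\tau}$. Put

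$$D=C_J+\tilde C_T,\qquad A=(L_1+L_2)\alpha_T^\theta,\qquad A'=\frac{2\bar\rho+\gamma\bar c(L_1+L_2)}4+\frac{\gamma A}{4\sqrt{\lambda_1}} .$$

By Lemma 1, $|G_\tau|\le D$ on every trajectory.

*Optimism.* On $\mathcal E$, Lemma 2 gives $\hat Q_\tau J^*+B_\tau^{L_1}\ge QJ^*$. The operator in (2) therefore maps $J^*$ to a function that is at least $J^*$. Iterating this monotone operator gives $\tilde J_\tau\ge J^*\ge J^{\pi_\tau}$. Hence, on $\mathcal E$,

$$G_\tau\ge0,\qquad R_T\le\Sigma:=\sum_{t\le T}G_{\tau(t)}(x_t).$$

*One step.* Fix $t\le T$ and write $\tau=\tau(t)$. The action $u_t$ attains the maximum in (2). Evaluating at $(x_t,u_t)$ and applying Lemma 2 to $\tilde J_\tau$, we obtain on $\mathcal E$

$$G_\tau(x_t)=\hat Q_\tau\tilde J_\tau+B_\tau^{L_1}-QJ^{\pi_\tau}\le B_\tau^{L_1}+B_\tau^{L_2}+\gamma\,\mathbf E[G_\tau(x_{t+1})\mid\mathcal F_t].$$

Let $m_t=\sum_iu_t^i\alpha_{i,\tau}^\mu$. By (7), $\hat{\mathbf E}_\tau\|z\|_\tau\le\mathbf E[\|z_t\|_\tau\mid\mathcal F_t]+m_t/(4\sqrt{\lambda_1})$ on $\mathcal E$. Inserting this and $\kappa_{i,\tau}\le1/4$ into the two bonuses gives

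$$G_\tau(x_t)\le A'm_t+\gamma\,\mathbf E[Y_t\mid\mathcal F_t],\qquad Y_t:=A\|z_t\|_\tau+G_\tau(x_{t+1}). \tag{9}$$

*Summation.* The variable $Y_t$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, any two of its possible values differ by at most $A/\sqrt{\lambda_1}+2D$, whether or not $\mathcal E$ occurs. By Azuma–Hoeffding, with probability at least $1-\delta_{all}/3$,

$$\sum_{t\le T}\mathbf E[Y_t\mid\mathcal F_t]\le\sum_{t\le T}Y_t+AC_2+2D\sqrt{2T\log(3/\delta_{all})}. \tag{10}$$

On $\mathcal E$ we have $0\le G_\tau\le D$, so the differences $G_\tau(x_{t+1})-G_\tau(x_t)$ telescope to at most $D$ in each epoch. Parts (a) and (c) of Lemma 3 below then give

$$\sum_{t\le T}Y_t\le AC_3+\Sigma+D(1+K_d+K_N).$$

Part (b) gives $\sum_tm_t\le S_T$. Summing (9) and using (10), we conclude that

$$(1-\gamma)\Sigma\le A'S_T+\gamma A(C_2+C_3)+\gamma D\Big(1+K_d+K_N+2\sqrt{2T\log(3/\delta_{all})}\Big).$$

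Since $C_1=S_T/(4\sqrt{\lambda_1})$, the right side equals that of (3). The failure probability is at most $2\eta+\delta_{all}/3<\delta_{all}$. ∎

**Proof of Corollary 1.** We always have $R_T\le2C_JT$. This settles the case $T<M$, and it shows that the failure event contributes at most $2C_J$ to the expectation.

Let $T\ge M$, and hold all parameters other than $M$, $T$, and $\gamma$ fixed. Then $\alpha_T^\theta=\tilde{\mathcal O}(\sqrt M)$. Both $L_1+L_2$ and $C_J+\tilde C_T$ are $\tilde{\mathcal O}(\sqrt M/(1-\gamma)^2)$. Each of $S_T,C_1,C_2,C_3,K_d,K_N$ is $\tilde{\mathcal O}(\sqrt{MT})$. Substituting into (3) proves the claim. ∎

**Lemma 3 (Epoch sums).** *On every trajectory:*

*(a) at most $1+K_d+K_N$ epochs begin by day $T$;*

*(b) $\sum_{t\le T}\sum_iu_t^i\alpha_{i,\tau(t)}^\mu\le S_T$;*

*(c) $\sum_{t\le T}\|z_t\|_{\tau(t)}\le C_3$.*

**Proof.** The determinants $\det V_t$ are nondecreasing. The arithmetic–geometric mean inequality for eigenvalues gives $\log(\det V_{T+1}/\det V_1)\le\Gamma_T$.

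(a) An epoch ended by the determinant test raises $\log\det V_t$ by more than $\log(1+C_d)$. There are at most $K_d$ such epochs. After the test for treatment $i$ has ended $k\ge1$ epochs, its count is at least $(1+C_N)^{k-1}$. That count is at most $T$, so the $M$ count tests together end at most $K_N$ epochs.

(b) Let $\tau=\tau(t)$. We have $\lambda_2+\underline qN_{i,\tau}\le H_{i,\tau}\le\lambda_2+T/4$. Together with (1), this gives

$$\alpha_{i,\tau}^\mu\le\frac{\nu_T}{\sqrt{H_{i,\tau}}}\le\frac{\nu_T\sqrt{1+C_N}}{\sqrt{\lambda_2+\underline qN_{i,t}}} .$$

On the days with $u_t=e_i$, the count $N_{i,t}$ takes the values $0,1,\dots,N_{i,T+1}-1$. Therefore

$$\sum_{t\le T}\frac{u_t^i}{\sqrt{\lambda_2+\underline qN_{i,t}}}\le\frac1{\sqrt{\lambda_2}}+2\sqrt{N_{i,T+1}/\underline q}.$$

Sum over $i$ and use $\sum_i\sqrt{N_{i,T+1}}\le\sqrt{MT}$.

(c) Consider an epoch consisting of days $\tau,\dots,\tau'-1$, with the last epoch cut off at day $T$. For $W\succeq0$, expanding the product of eigenvalues gives $\det(I+W)\ge1+\operatorname{tr}W$. Taking $W=V_\tau^{-1/2}(V_t-V_\tau)V_\tau^{-1/2}$ yields

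$$1+\sum_{\tau\le j<t}\|z_j\|_\tau^2\le\frac{\det V_t}{\det V_\tau}\qquad(t\ge\tau). \tag{11}$$

Let $y=\sum_{\tau\le j<\tau'}\|z_j\|_\tau^2$. By (1) and (11) at $t=\tau'-1$, all terms but the last sum to at most $C_d$. Thus $y\le C_d+Z^2/\lambda_1$. Using (11) again at $t=\tau'$,

$$y\le(1+y)\log(1+y)\le\Big(1+C_d+\frac{Z^2}{\lambda_1}\Big)\log\frac{\det V_{\tau'}}{\det V_\tau}.$$

Over all epochs, the logarithms telescope to at most $\Gamma_T$. Cauchy–Schwarz now gives

$$\sum_{t\le T}\|z_t\|_{\tau(t)}\le\sqrt{T\big(1+C_d+Z^2/\lambda_1\big)\Gamma_T}\le C_3 .\qquad∎$$
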